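# Optimal Windows in Timed Games: Attainment Lies Beyond Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

A timed window parity objective asks that odd priorities be answered by smaller even priorities within a time bound. Main, Randour and Sproston showed that one can decide in exponential time whether the controller of a timed game can enforce some bound, and that finite memory suffices to enforce one. We ask whether the controller can enforce the *best* bound, i.e., whether the infimum of the enforceable bounds is attained.

We determine the exact degree of unsolvability of this problem, in terms of games whose positions are reals and whose rules are definable in second-order arithmetic. For the direct objective, it is many-one equivalent to solving such games with a Büchi condition, or with a safety condition if the timed game is strongly non-Zeno. For the prefix-independent objective, it is equivalent to solving such games with a $\Pi^0_3$ condition. Hardness holds with two priorities and, besides the global clock, two clocks in the direct case and three in the prefix-independent case.

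It follows that some two-clock game has an optimal strategy but no Borel, or even projective, one. For another two-clock game, the existence of an optimal strategy is independent of ZFC, if ZFC is consistent. In contrast, the direct problem is decidable for strongly non-Zeno games with one clock.

## 1 Introduction

**Timed games.** Timed automata [2] equip finite automata with real-valued clocks. A timed game is played on such an automaton by a controller $\mathcal P_1$ and its environment $\mathcal P_2$. We use the model of de Alfaro et al. [1], in which $\mathcal P_1$ cannot win by stopping time and is not penalized when $\mathcal P_2$ stops it.

**The window mechanism.** Window objectives add deadlines to long-run objectives [7, 8]. Main, Randour and Sproston brought them to timed games. Their *fixed* objectives [16] require every window to close within a given time $\lambda$, either always (the *direct* variant) or from some point on (the *indirect*, or prefix-independent, variant). Their *bounded* objectives [17] leave $\lambda$ unspecified. All of these games can be solved in exponential time. Moreover, if $\mathcal P_1$ wins for a bounded objective, then a single bound and a finite-memory strategy work against all behaviors of $\mathcal P_2$ [17].

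**Optimal windows.** The bound of [17] is exponential and may be far from the best one. Call the infimum of the enforceable bounds the *optimal window size*. Binary search approximates it to any precision, but yields a new strategy for each precision. The *optimality problem* asks whether one strategy wins for all rational bounds above the optimum.

**Contributions.** We compare this problem with games in which the players choose reals under rules given by a formula of second-order arithmetic, and in which positions have colors in $\mathbb N$. In $\mathsf{RG}_1$, the first player must never be stuck. In $\mathsf{RG}_2$, it must also see color $0$ infinitely often. In $\mathsf{RG}_3$, it must never be stuck and the colors must tend to infinity. We prove three many-one equivalences (Theorem 11).

1. Direct optimality in strongly non-Zeno timed games is equivalent to $\mathsf{RG}_1$.
2. Direct optimality in arbitrary timed games is equivalent to $\mathsf{RG}_2$.
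3. Indirect optimality in arbitrary timed games is equivalent to $\mathsf{RG}_3$.

The hard instances have integer constants and priorities $0$ and $1$, so they express a single bounded-response requirement. They use two clocks in the first two cases and three in the last. Their optimal window size is always $\sqrt2$, so knowing the optimum does not help.

Consequently, none of the three problems is definable in second-order arithmetic, and the answer for one specific two-clock game depends on whether every real is constructible (Corollary 12). Optimal strategies can also exist without any of them being projective (Corollary 13). Two clocks are necessary in the first equivalence, since with one clock the problem is decidable and a finite optimum is rational (Theorem 3).

**Comparison.** On finite graphs, window sizes are integers and finite optima are attained. For the closely related finitary parity games, Weinert and Zimmermann [20] showed that optimizing the bound raises the complexity from polynomial time to PSPACE-complete and requires exponential memory. In timed games, the optimal time to reach a target can be computed exactly [4, 13]. Undecidability is known for *weighted* timed games [5, 6], even with two clocks [10]. There, the weights evaluate linear forms of the clocks, and meeting a rational threshold is already undecidable. Our games have no weights, and meeting any rational bound is decidable. The linear tests that we need arise only at the optimum.

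**Related work.** Miller [18] showed that an irrational constant makes reachability undecidable in timed automata; see [3] for the consequences on parametric automata. We also use an irrational rotation, but we have to produce it from integer constants and an upper bound on windows. Having one player guess a delay that the other may contest is the standard technique for weighted timed games [5, 6, 10]. Manipulating digits through sums and intersections of sets of numbers follows Jeż and Okhotin [12]. Finkel [9] exhibited counter automata whose properties depend on the model of set theory. For games and inductive definitions, see [15, 19].

**Outline.** Section 2 recalls the model. Section 3 defines optimality and treats one clock. Section 4 builds a gadget that checks an irrational ratio between delays, and Section 5 derives from it tests for all definable properties. Section 6 proves the upper bounds and Section 7 the matching lower bounds. Section 8 compares winning and optimal play.

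## 2 Preliminaries

**Notation.** We work in ZFC. A *word* is an element of $\{0,1\}^\omega$. Reductions are computable many-one reductions.

**Timed automata.** A timed automaton has finitely many locations, clocks and edges. Each location has an invariant. Each edge has a guard, an action and a set of clocks that it resets. Guards and invariants are conjunctions of comparisons of clocks with natural numbers. A *state* consists of a location and a clock valuation that satisfies its invariant. Initially all clocks are $0$.

A *move* $(\delta,a)$ waits for $\delta\geq0$ time units and then takes an edge with action $a$, or no edge if $a=\bot$. It is *enabled* if it respects the guard and the invariants. As in [17], an enabled move has a unique target state, and a global clock $\gamma$ is never reset. An automaton *has $k$ clocks* if at most $k$ clocks occur in its guards and invariants.

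An automaton is *strongly non-Zeno* if every cycle of edges resets some clock and contains a guard forcing that clock to be at least $1$. Time then diverges on every path with infinitely many actions.

**Timed games.** In a timed game (TG), the actions are partitioned between $\mathcal P_1$ and $\mathcal P_2$, and both players may use $\bot$. In each round, both propose an enabled move. The move with the smaller delay is executed, and ties are resolved arbitrarily. $\mathcal P_1$ is *responsible* for the round if its delay is at most that of $\mathcal P_2$ and the next state is the target of its move.

Since $\mathcal P_1$ must win against all behaviors, the following description is equivalent. First, $\mathcal P_1$ proposes a move. Then $\mathcal P_2$ either *accepts* it, or *preempts* it with an enabled move that has a smaller delay, or the same delay and a different target state. Acceptance is always possible, because $\mathcal P_2$ can propose to wait for the same delay. $\mathcal P_1$ is responsible exactly for the accepted rounds.

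**Winning conditions.** A strategy of $\mathcal P_1$ maps histories to enabled moves. Its *outcomes* are the plays from the initial state that are consistent with it. A play *diverges* if $\gamma$ is unbounded on it, and is *blameless* if it has finitely many accepted rounds. A strategy *wins* for an objective if its divergent outcomes satisfy the objective and its other outcomes are blameless. The objective is then *realizable*.

**Window objectives.** Every TG comes with a function $p$ that assigns priorities in $\mathbb N$ to locations. Consider a play with locations $\ell_0,\ell_1,\dots$. The window opened at index $n$ *closes* at the first $j\geq n$ such that $\min_{n\leq i\leq j}p(\ell_i)$ is even. Its *length* is the time elapsed from $n$ to $j$, or $\infty$ if it never closes. While it is open, its *age* is the time elapsed since $n$.

The objective $\mathsf{DFTW}(p,\lambda)$ requires all windows to have length less than $\lambda$. The objective $\mathsf{FTW}(p,\lambda)$ allows finitely many exceptions. The corresponding bounded objectives are the unions of these objectives over all $\lambda$.

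**Theorem 1** ([16, 17]). *Realizability of $\mathsf{DFTW}(p,\lambda)$ and of $\mathsf{FTW}(p,\lambda)$ is decidable in exponential time for rational $\lambda>0$. Each bounded objective is realizable if and only if the corresponding fixed objective is realizable for an explicit exponential bound.*

The cited papers use integer bounds. Rational bounds reduce to these by scaling all constants.

**Games on the reals.** Second-order arithmetic quantifies over natural numbers and over sets of natural numbers, which we identify with words. A *real game* is given by a formula $\mathsf{Move}(H,H')$ of this logic. Its positions are words, starting with $H_0=0^\omega$. The players alternately choose $H_{n+1}$ such that $\mathsf{Move}(H_n,H_{n+1})$ holds, and $\mathcal P_1$ moves first. A player who is stuck loses. The *color* of a position is the index of its first $1$, or $0$ if it has none.

The problem $\mathsf{RG}_k$ asks, given the formula, whether $\mathcal P_1$ has a winning strategy when it wins

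- all infinite plays, for $k=1$;
- the infinite plays in which color $0$ occurs infinitely often, for $k=2$;
- the infinite plays whose colors tend to infinity, for $k=3$.

These conditions are the usual normal forms for $\Pi^0_1$, $\Pi^0_2$ and $\Pi^0_3$ payoffs. In particular, $\mathsf{RG}_1$ corresponds to coinductive definitions over second-order arithmetic [15, 19]. Our proofs use only the definitions above.

## 3 Optimal window sizes

In this section, we define the optimality problems (Section 3.1) and introduce a form of the game without intermediate delay moves (Section 3.2). We then use it to treat games with one clock (Section 3.3).

### 3.1 Problem definitions

Let $\lambda\geq0$ be real. A strategy *guarantees* $\lambda$ if it wins for $\mathsf{DFTW}(p,\lambda')$ for every rational $\lambda'>\lambda$. It *eventually guarantees* $\lambda$ if it wins for $\mathsf{FTW}(p,\lambda')$ for every such $\lambda'$. On divergent outcomes, these conditions say that the supremum, respectively the limit superior, of the window lengths is at most $\lambda$.

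The *direct optimal window size* is the infimum of the numbers that some strategy guarantees. A strategy is *optimal* if this infimum is finite and the strategy guarantees it. The *direct optimality problem* asks whether a given TG has an optimal strategy. The *indirect* notions are defined in the same way from eventual guarantees.

Each optimal size is the infimum of the rational bounds for which the corresponding fixed objective is realizable. By Theorem 1, it can be approximated to any precision, and it is defined by an arithmetical formula computable from the game.

A history is *$\lambda$-safe* if no window reaches an age above $\lambda$ in it. A strategy guarantees $\lambda$ if and only if

$$\text{all its histories are $\lambda$-safe, and each of its outcomes is divergent or blameless.}\tag{1}$$

Indeed, after an unsafe history, $\mathcal P_2$ can accept forever. The resulting outcome is not blameless and has a window longer than $\lambda$.

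### 3.2 Playing with plans

A *configuration* is a state together with the age and the smallest priority of the oldest open window, if there is one. When that window closes, all other open windows close as well [16]. Configurations can therefore be updated along a play.

A *plan* is an enabled move $(t,a)$ with an action $a$ of $\mathcal P_1$, or the decision to wait forever ($t=\infty$) if the invariant allows it. It is *$\lambda$-safe* if the age stays at most $\lambda$ during the wait. Its *results* are the configuration reached by $(t,a)$, if $t<\infty$, and all configurations reached by an action of $\mathcal P_2$ after a delay $t'\leq t$.

A *planner* repeatedly chooses a plan, and the opponent chooses one of its results. This produces a *run*. The planner is *$\lambda$-winning* if it always has a plan, all its plans are $\lambda$-safe, and all its infinite runs diverge. A configuration is $\lambda$-winning if such a planner exists from it. All results of the plans of a $\lambda$-winning planner are $\lambda$-winning. A play *traces* a run if it visits the configurations of the run at the same times and otherwise only waits.

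Planners and strategies are interchangeable under the following assumption.

> $(*)$ The game is strongly non-Zeno, or every cycle of edges contains an edge of $\mathcal P_1$.

**Lemma 2.** *Assume $(*)$.*

*(a) Let $\sigma$ guarantee $\lambda$, and let $h$ be a history consistent with $\sigma$. There is a $\lambda$-winning planner from the last configuration of $h$ whose runs are traced by continuations of $h$ consistent with $\sigma$.*

*(b) A $\lambda$-winning planner from the initial configuration yields a strategy that guarantees $\lambda$ and whose outcomes trace runs of the planner.*

*Proof.* (a) Let $\mathcal P_2$ accept every proposal after $h$. The outcome is not blameless, so it diverges. Hence $\mathcal P_1$ either executes a first action $a$ after some total delay $t$, or waits forever. This defines a plan, which is $\lambda$-safe by (1). For any $t'\leq t$, $\mathcal P_2$ can instead play an action enabled at $t'$, in a round that spans this instant. Every result of the plan therefore ends a history consistent with $\sigma$, and we repeat the construction from there.

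An infinite run with infinitely many actions of $\mathcal P_1$ is traced by an outcome that is not blameless, so it diverges. Any other infinite run diverges by $(*)$.

(b) The strategy proposes the remaining part of the current plan, or $(1,\bot)$ if the plan is to wait forever. It takes a new plan after each action. All its histories are $\lambda$-safe. A convergent outcome has finitely many actions and finitely many unit delays, hence finitely many accepted rounds. Thus (1) holds. ∎

### 3.3 Games with one clock

With one clock, the age is the only continuous information left after a reset, and a smaller age is always better for $\mathcal P_1$. Finitely many thresholds therefore describe the winning configurations at resets.

**Theorem 3.** *For strongly non-Zeno TGs with one clock, the direct optimal window size is rational or infinite and can be computed, and the direct optimality problem is decidable.*

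*Proof.* Let $x$ be the clock. All infinite runs diverge, so only the safety of plans matters, and the other clocks can be ignored. Consider the configurations with $x=0$. For each location and each window priority (including the case of no open window), the $\lambda$-winning ages form an initial segment of $[0,\lambda]$.

Call any family of such segments a *profile*. It is described by finitely many reals and bits. A profile is *stable* if, from each of its configurations, $\mathcal P_1$ can choose $\lambda$-safe plans so that the configuration after the next reset of $x$, if any, lies in the profile. By Lemma 2, $\mathcal P_1$ can guarantee $\lambda$ if and only if some stable profile contains the initial configuration.

Every cycle resets $x$, so the number of actions up to the next reset is at most the number of locations. Stability is therefore expressible in the first-order theory of $(\mathbb R,+,<,1)$, with $\lambda$ and the profile as free variables. Quantifier elimination computes the set of numbers that can be guaranteed. This set is upward closed, so it is empty or a half-line with a rational endpoint. ∎

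## 4 Checking an irrational ratio

In this section, we build two-clock gadgets, called *audits*, in which $\mathcal P_1$ needs windows of length $\sqrt2$. At that length it has no slack, so an arbitrarily small initial error eventually makes it lose.

**Conventions.** From now on, the games we construct have priorities $0$ and $1$. The oldest open window is then the current uninterrupted stay in priority $1$. Edges have distinct actions and belong to $\mathcal P_1$ unless stated otherwise. The location $\top$ has priority $0$, invariant $\mathsf{true}$ and no outgoing edges. "Wait until $x=k$" stands for a location with invariant $x\leq k$ and an edge with guard $x=k$.

A *contested edge* is an edge of $\mathcal P_1$ accompanied by edges of $\mathcal P_2$, called *challenges*. To take it, $\mathcal P_1$ first moves to an intermediate location with the same priority and invariant. The contested edge and its challenges are the only edges that leave this location. Whenever $\mathcal P_1$ plans to take the edge, a challenge at that very instant is a result of the plan. If $\mathcal P_1$ spends no time in the intermediate location, no challenge can occur at any other instant.

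### 4.1 The audit gadgets

Fix $e\in\{0,1\}$ and let $\rho=\sqrt2-e$. The gadget $\mathsf{Audit}_e$ uses two clocks $o$ and $m$. Its main locations have priority $1$ and invariant $o\leq2+2e$.

Suppose that it is entered at time $\tau$, with a window open since time $w$. Let $T_0=\tau-o$ and $M_0=\tau-m$ be the times at which the clocks were last zero. Define

$$h_0=\begin{cases}T_0-M_0&\text{if }e=0,\\ M_0-T_0&\text{if }e=1,\end{cases}\qquad\qquad w^*=T_0+\rho h_0 .$$

We only enter the gadget with $0\leq h_0\leq2$ and $\tau\leq T_0+2$. Its purpose is to check that $w\geq w^*$. It combines three mechanisms, whose finite bookkeeping is stored in the locations.

**Periods.** For each $b\in\{0,1\}$, an edge $\mathsf{end}_b$ has guard $o=2+2eb$ and resets $o$. Let $T_n$ be the time of the $n$-th such edge, let $b_n$ be its bit, and put $B_n=b_1+\dots+b_n$. Then $T_n=T_0+2n+2eB_n$.

**Markers.** For each $n\geq1$, between the $n$-th and the next $\mathsf{end}$ edge, $\mathcal P_1$ must take exactly once a contested edge that has guard $o\leq2$ and resets $m$. Let $M_n\in[T_n,T_n+2]$ be the time at which it does so. Put

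$$h_n=\begin{cases}T_n+2-M_n&\text{if }e=0,\\ M_n-T_n&\text{if }e=1,\end{cases}\qquad\qquad d_n=h_{n-1}+2b_n-h_n .$$

Thus $h_n\in[0,2]$. Just before the reset, $m$ has the value $\mu=M_n-M_{n-1}\leq6$. Substituting the definitions gives

- for $e=0$: $d_n=\mu+k$, where $k=2b_1-4$ if $n=1$ and $k=2b_n-2$ otherwise;
- for $e=1$: $d_n=k-\mu$, where $k=2+4b_n$.

The integer $k$ is known to the finite control. The challenge resets $o$, so that $m-o=\mu$, and moves to priority $0$. For $e=0$, $\mathcal P_1$ then waits until $m=6$ and enters a location of priority $1$, which it can leave for $\top$ under the guard $o\geq6+k$. For $e=1$, the roles of $o$ and $m$ in the previous sentence are exchanged. In both cases, the shortest possible stay in priority $1$ is $\max(d_n,0)$. Hence the challenge leads to a $\lambda$-winning configuration if and only if $d_n\leq\lambda$.

**Renewals.** From a main location, $\mathcal P_1$ may *renew* the window by moving to a twin location of priority $0$ with the same invariant. The only edges of the twin lead back, and each player has one. Each player can thus make the new window open at the instant at which the old one closes.

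Renewals are limited by a counter $\kappa\in\{-2,\dots,2\}$, initially $0$. A renewal decrements $\kappa$ and is unavailable if $\kappa=-2$. The edge $\mathsf{end}_b$ adds $e+2b$ to $\kappa$ and is available only if the new value is $1$ or $2$. Let $R_n$ be the number of renewals before the $n$-th $\mathsf{end}$ edge. After that edge, $\kappa=K_n-R_n$, where $K_n=en+2B_n$.

### 4.2 Correctness of the audits

Consider $e=0$ for intuition. Each bit $1$ earns two renewals and adds $2$ to $h_n$. This quantity must remain bounded, and $\mathcal P_1$ can remove at most $\lambda$ from it per period. On average, $\mathcal P_1$ therefore earns at most $\lambda$ renewals per period, whereas it needs $2/\lambda$. This forces $\lambda^2\geq2$.

**Lemma 4.** *Consider a configuration in which $\mathsf{Audit}_e$ is entered as above.*

*(a) If it is $\lambda$-winning and $\lambda\leq\sqrt2$, then $\lambda=\sqrt2$ and $w\geq w^*$.*

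*(b) Suppose that $h_0<2$, $\tau<T_0+2$ and $w\leq w^*\leq\tau\leq w^*+1$. Then it is $\lambda$-winning for every $\lambda\geq\sqrt2+w^*-w$.*

*Proof.* Put $g_n=h_0+2B_n-n\sqrt2$. We have $\rho\,(2B_n-n\sqrt2)=K_n\sqrt2-2n-2eB_n$. Therefore, whatever the bits,

$$w^*+K_n\sqrt2=T_n+\rho g_n.\tag{2}$$

(a) Follow a $\lambda$-winning planner. Let $\mathcal P_2$ leave twin locations at once and never intervene otherwise. The invariants forbid waiting forever, so the run is infinite. It diverges, and hence has infinitely many periods.

Every challenge of a marker is a result of some plan, so $d_n\leq\lambda$ for all $n\geq1$. Summing these inequalities gives

$$g_n+n(\sqrt2-\lambda)\leq h_n\leq2.\tag{3}$$

The interval $[w,T_n]$ is covered by $R_n+1\leq K_n$ windows. Thus $T_n\leq w+K_n\sqrt2$, and (2) yields

$$w^*-w\leq\rho g_n\qquad\text{for all }n\geq1.\tag{4}$$

If $\lambda<\sqrt2$, then $g_n\to-\infty$ by (3), which contradicts (4). So $\lambda=\sqrt2$.

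Let $0<\varepsilon<2$. Since $\sqrt2$ is irrational, there is $n\geq1$ for which the residue of $h_0-n\sqrt2$ modulo $2$ lies in $(0,\varepsilon)$. The number $g_n$ has the same residue and is at most $2$, so $g_n<\varepsilon$. By (4), $w^*-w<\rho\varepsilon$. As $\varepsilon$ was arbitrary, $w\geq w^*$.

(b) $\mathcal P_1$ chooses $b_n=1$ if $h_{n-1}<\sqrt2$, and $b_n=0$ otherwise. It places the marker so that $h_n=h_{n-1}+2b_n-\sqrt2$. By induction, $h_n=g_n\in[0,2)$. Moreover $d_n=\sqrt2$, so every challenge leads to a $\lambda$-winning configuration.

$\mathcal P_1$ renews at the times $w^*+j\sqrt2$ for $j\geq1$, all of which come after $\tau$. It spends no time in twin or intermediate locations. Simultaneous events are ordered so that each marker stays in its own period and $\mathsf{end}$ edges precede renewals. The first window has length $\sqrt2+w^*-w$, and the later stays in priority $1$ have length $\sqrt2$.

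It remains to check the counter. For $n\geq1$ we have $T_n>w^*$, so (2) gives

$$R_n=\Big\lceil \frac{T_n-w^*}{\sqrt2}\Big\rceil-1=\Big\lceil K_n-\frac{\rho h_n}{\sqrt2}\Big\rceil-1 .$$

Since $0\leq\rho h_n/\sqrt2<2$, we obtain $K_n-R_n\in\{1,2\}$. An $\mathsf{end}$ edge adds at most $3$, so the counter never needs to go below $-2$. All the required edges are thus available, and time diverges. ∎

## 5 Testing definable properties with two clocks

In this section, we show that at window size $\sqrt2$ two clocks simulate a game with one real register (Section 5.1). We then show that this register suffices to evaluate any formula of second-order arithmetic (Section 5.2).

### 5.1 Register games

A *register game* has finitely many labels, each with an instruction. A position is a pair $(i,u)$ of a label and a number $u\in[0,1]$.

| Instruction | Effect at value $u$ |
|---|---|
| $\mathsf{or}\ J$ | $\mathcal P_1$ picks $j\in J$, and play moves to $(j,u)$. |
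| $\mathsf{and}\ J$ | $\mathcal P_2$ picks $j\in J$, and play moves to $(j,u)$. |
| $\mathsf{pos}$ | Play stops, and $\mathcal P_1$ wins if and only if $u>0$. |
| $\mathsf{flip}\ j$ | Play moves to $(j,1-u)$. |
| $\mathsf{scale}\ j$ | Play moves to $(j,\sqrt2u)$ if $\sqrt2u\leq1$. Otherwise $\mathcal P_1$ loses. |
| $\mathsf{some}(j,k)$ | $\mathcal P_1$ picks $t\in[0,1-u]$, then $\mathcal P_2$ picks $(j,t)$ or $(k,u+t)$. |
| $\mathsf{all}(j,k)$ | $\mathcal P_2$ picks $t\in[0,1-u]$, then $\mathcal P_1$ picks $(j,t)$ or $(k,u+t)$. |

A stuck player loses. A strategy of $\mathcal P_1$ is *safe* if it never loses after finitely many steps. A label $i$ *accepts* $u$ if $\mathcal P_1$ has a safe strategy from $(i,u)$.

We translate a register game into a TG with clocks $x$ and $y$. Locations have priority $0$ unless stated otherwise. Each label $i$ has an entry location with invariant $y\leq0$. We write $c(i,u)$ for a configuration at this location with $(x,y)=(u,0)$.

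We let edges exchange the names of the clocks, which is implemented by keeping two copies of the automaton. To *keep $x$* is to reset $y$. To *keep $y$* is to reset $x$ and exchange the names.

Each label is declared *slow* or *fast*. Going to a slow label first takes a *pause*: wait until $x=1$, reset $x$, wait until $y=1$, and reset $y$. A pause lasts one time unit and restores the valuation $(u,0)$.

For $\mathsf{or}\ J$, the entry location has an edge to each $j\in J$. For $\mathsf{and}\ J$, it has an edge to $\top$ and an edge of $\mathcal P_2$ to each $j\in J$. For $\mathsf{pos}$, it has an edge to $\top$ with guard $x>0$. For the other instructions, it has a single edge to one of the following modules.

- **$\mathsf{flip}\ j$.** Wait until $x=1$, keep $y$, and go to $j$.
- **$\mathsf{some}(j,k)$.** A location with invariant $x\leq1$ has a contested edge that keeps $x$ and goes to $k$. Its challenge keeps $y$ and goes to $j$.
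- **$\mathsf{all}(j,k)$.** A location with invariant $x\leq1$ has an unguarded edge of $\mathcal P_2$ and an edge of $\mathcal P_1$ with guard $x=1$. Both lead to a location $\ell$ with priority $1$ and invariant $x\leq1$. There, $\mathcal P_1$ either keeps $y$ and selects $j$, or keeps $x$ and selects $k$. It reaches a location with priority $1$ and invariant $y\leq0$. From this location, $\mathcal P_1$ can go to the selected label, and $\mathcal P_2$ can reset $x$ and enter $\mathsf{Audit}_0$.
- **$\mathsf{scale}\ j$.** A location with priority $1$ and invariant $y\leq1$ has a contested edge that keeps $y$ and goes to $j$. Its first challenge enters $\mathsf{Audit}_0$ with $(o,m)=(y,x)$, through a twin location and with $\kappa=0$. Its second challenge resets $y$ and enters $\mathsf{Audit}_1$ with $(o,m)=(x,y)$, leaving the window open.

Every cycle contains an edge of $\mathcal P_1$, so $(*)$ holds. Every cycle inside an audit contains an $\mathsf{end}$ edge. Hence the TG is strongly non-Zeno if all labels are slow.

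A run *follows* a play $(i_0,u_0)(i_1,u_1)\dots$ if it passes through the configurations $c(i_n,u_n)$ in turn and, apart from pauses, spends the chosen time $t$ in each $\mathsf{some}$ or $\mathsf{all}$ instruction. The instructions $\mathsf{or}$ and $\mathsf{and}$ take no time.

**Lemma 5.** *(a) A safe strategy from $(i,u)$ yields a planner from $c(i,u)$ that always has a $\sqrt2$-safe plan. Each of its infinite runs diverges in an audit or follows a play consistent with the strategy.*

*(b) A $\sqrt2$-winning planner from $c(i,u)$ yields a safe strategy from $(i,u)$. Each infinite play consistent with this strategy is followed by a run of the planner.*

*Proof.* We check two facts for each module. First, $\mathcal P_1$ can carry out any of its choices in the register game so that every audit entered is $\sqrt2$-winning. Second, against a $\sqrt2$-winning planner, $\mathcal P_2$ can force a step of the register game and make its own choices freely. Both facts are immediate for $\mathsf{or}$, $\mathsf{and}$, $\mathsf{pos}$, $\mathsf{flip}$ and $\mathsf{some}$.

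For $\mathsf{all}$, the only plan in the first location is to wait until $x=1$. Its results are the entries into $\ell$ with $(x,y)=(u+t,t)$, for all $t\in[0,1-u]$. If the audit is entered, then both clocks are zero, so $h_0=0$ and $w^*=\tau$. The time $w$ is that of the entry into $\ell$. By Lemma 4, the audit is $\sqrt2$-winning exactly when $\mathcal P_1$ has spent no time in $\ell$. So $\mathcal P_1$ selects the branch but cannot alter $t$.

For $\mathsf{scale}$, measure time from the start of the module, and let $t\leq1$ be the time of the contested edge. The first challenge, with the twin left at once, gives

$$T_0=0,\qquad h_0=u,\qquad w=t,\qquad w^*=\sqrt2u.$$

The second gives

$$T_0=-u,\qquad h_0=u+t,\qquad w=0,\qquad w^*=(\sqrt2-1)(t-\sqrt2u).$$

If both audits are $\sqrt2$-winning, then Lemma 4(a) gives $t\geq\sqrt2u$ and $t\leq\sqrt2u$. Conversely, let $t=\sqrt2u\leq1$. Then $u+t<2$, and $w=w^*\leq\tau\leq w^*+1$ in both audits, so Lemma 4(b) applies. If there is no challenge, the window has length $t\leq1$. ∎

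### 5.2 Evaluating formulas

We store several words in the binary digits of the register. Fix $r$ and let $\beta=r+2$. For a tuple of words $W=(W_1,\dots,W_{r+1})$, called *tracks*, the *code* $\langle W\rangle$ is the number whose binary expansion consists of the blocks

$$0\,W_1(n)\cdots W_{r+1}(n),\qquad n=0,1,2,\dots$$

Codes are less than $1/2$ and determine their tuples. Track $r+1$ is auxiliary and is normally $0^\omega$. For a set $S$ of tracks, let $C_S$ be the set of codes that are zero on all tracks outside $S$. We build the following operations. The phrase "$\mathcal P_2$ may test" stands for a branch that $\mathcal P_2$ can select.

**Automata.** Two $\mathsf{scale}$ instructions map $u$ to $2u$, and lose if $u>1/2$. Surrounded by two $\mathsf{flip}$ instructions, they map $u$ to $2u-1$, and lose if $u<1/2$. These operations remove a leading digit $0$ or $1$.

Take a finite automaton over $\{0,1\}$ without an acceptance condition, and let $\mathcal P_1$ choose its transitions and remove the corresponding digits. The resulting label accepts exactly the numbers that have an expansion on which the automaton can run forever. A second expansion of a code ends in $1^\omega$, and is excluded by checking the first digit of each block. We can thus test membership in $C_S$, as well as any relation between tracks that such an automaton recognizes.

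**Subtraction.** Apply $\mathsf{flip}$ and then $\mathsf{some}$, and apply $\mathsf{flip}$ again in the second branch. The effect is that $\mathcal P_1$ picks $t\in[0,u]$, and $\mathcal P_2$ picks between a branch with value $t$ and a branch with value $u-t$.

**Erasing.** To erase the tracks in $S$ from a code $u$, $\mathcal P_1$ subtracts some $t$. $\mathcal P_2$ may test that $t\in C_S$, or that $u-t$ is a code that is zero on $S$. The sum of two such numbers involves no carry. The only choice that passes both tests therefore sets the tracks in $S$ to zero and preserves the others.

When $\mathcal P_2$ picks a number, $\mathcal P_1$ must be able to show that it is not a code. Automata cannot check this, as they accept only closed sets. We use $\mathsf{pos}$ instead.

**Lemma 6.** *For each $S$, some label $N_S$ accepts every $t\in[0,1]\setminus C_S$, and accepts no code in $C_S$ that has a track with infinitely many ones.*

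*Proof.* $\mathcal P_1$ splits $t=t_1+t_2$ by subtraction. $\mathcal P_2$ may test that $t_1\in C_S$, that $t_2>0$, or that $t_2$ has an expansion whose digits vanish at the positions of the tracks in $S$.

If $t\notin C_S$, then splitting the digits of any expansion of $t$ passes these tests. Conversely, if they are passed, then $t$ has an expansion with a $1$ outside the tracks in $S$. A code with infinitely many ones also has infinitely many zeros, so its expansion is unique. If it lies in $C_S$, it is therefore not accepted. ∎

**Lemma 7.** *Given a formula $\varphi(X_1,\dots,X_k)$ of second-order arithmetic, one can compute $r_0$ and, for each $r\geq r_0$, a register game with a label that accepts $\langle W_1,\dots,W_r,0^\omega\rangle$ if and only if $\varphi(W_1,\dots,W_k)$ holds.*

*Proof.* Call a relation between tracks *testable* if some label accepts its codes and no other codes, among those with $W_{r+1}=0^\omega$. Testable relations are closed under conjunction and disjunction. The relation $W_s=0^\omega$ is tested by an automaton. Its negation is tested by erasing all other tracks and applying $\mathsf{pos}$.

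Next, we show closure under quantification over a track $s$. To let $\mathcal P_1$ overwrite $s$, erase it and apply $\mathsf{some}$, with a test for $C_{\{s\}}$ as the first branch.

To let $\mathcal P_2$ overwrite $s$, put $S=\{s,r+1\}$. Erase $S$ and apply $\mathsf{all}$, with $N_S$ as the first branch. In the second branch, erase track $r+1$ and continue. If $\mathcal P_2$ picks $t\notin C_S$, then $\mathcal P_1$ wins through $N_S$. If $t\in C_S$, then $\mathcal P_1$ can continue with a code that differs from the original one only on track $s$. Conversely, $\mathcal P_2$ can impose any word on track $s$ by also writing $1^\omega$ on track $r+1$, since Lemma 6 then forces $\mathcal P_1$ into the second branch.

Now consider a deterministic Turing machine with a one-way infinite tape whose $n$-th cell also holds the $n$-th bits of some input tracks. We show that non-termination is testable. Configurations are written cell by cell on a group of further tracks, with the control state stored at the head position. Automata can check three things: that a group holds the initial configuration, that two groups are equal, and, by comparing neighboring cells, that one group holds the successor of a given non-halting configuration.

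$\mathcal P_1$ first writes a configuration, which $\mathcal P_2$ may test to be initial. Then $\mathcal P_1$ repeatedly writes the successor on a second group and copies it back to the first, and $\mathcal P_2$ may test each step. $\mathcal P_1$ has a safe strategy exactly when the machine does not halt.

Finally, put $\varphi$ in negation normal form, with atoms $a=b$, $a+b=c$, $a\cdot b=c$ and $a\in X$. Give each variable a track. A natural number is represented by any nonzero word whose first $1$ is at that index. On such inputs, each literal is equivalent to the non-termination of a machine, which decides the literal and halts if it is false. Number quantifiers become $\exists W_s\,(W_s\neq0^\omega\wedge\cdots)$ and $\forall W_s\,(W_s=0^\omega\vee\cdots)$. The claim follows by induction on $\varphi$, and the number of tracks used depends only on $\varphi$. ∎

## 6 Upper bounds

In this section, we reduce the optimality problems to real games. Real numbers, finite histories and countable sets of histories are coded by words in the standard way. A position receives color $k$ by prefixing its code with $0^k1$, and dummy moves ensure that $\mathcal P_1$ starts.

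Throughout the section, $\lambda$ is the relevant optimal window size. It is definable (Section 3.1), so the rules of a real game may refer to it. If it is infinite, the rules leave $\mathcal P_1$ stuck at once.

**Lemma 8.** *Direct optimality for strongly non-Zeno TGs reduces to $\mathsf{RG}_1$. Indirect optimality for arbitrary TGs reduces to $\mathsf{RG}_3$.*

*Proof.* For the first claim, let $\mathcal P_1$ choose $\lambda$-safe plans and let $\mathcal P_2$ choose results. All infinite runs diverge, so Lemma 2 shows that the reduction is correct.

For the second claim, the real game plays the TG round by round and records the history. Say that a round is *$k$-bad* if

- it is accepted and starts with $\gamma\leq k$, or
- the age of some window reaches $\lambda+2^{-k}$ from below during the round.

For a given play, rounds of the first kind are finite in number for every $k$ if and only if the play is divergent or blameless. On a convergent play, rounds of the second kind are always finite in number: only finitely many windows open at least $2^{-k}$ before the limit time, and each reaches that age at most once. On a divergent play, they are finite in number if and only if finitely many windows have length at least $\lambda+2^{-k}$.

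A strategy therefore eventually guarantees $\lambda$ exactly when each of its outcomes has, for every $k$, finitely many $k$-bad rounds. Give the proposal of round $n$ the color $n$, and give the position after that round the color $\min(\{n\}\cup\{k:\text{round $n$ is $k$-bad}\})$. The condition above holds if and only if the colors tend to infinity. ∎

For the direct objective in general, condition (1) is a disjunction of a Büchi and a co-Büchi condition. We remove the co-Büchi part. The key fact is that countably many moves of $\mathcal P_2$ preempt everything that an arbitrary set of its moves preempts. Hence $\mathcal P_2$ can announce a whole phase of preemptions with a single real.

**Lemma 9.** *Direct optimality for arbitrary TGs reduces to $\mathsf{RG}_2$.*

*Proof.* A *menu* at a configuration is a nonempty, countable, prefix-closed set of finite sequences of successively enabled moves of $\mathcal P_2$, with no infinite branch.

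In each turn of the real game, $\mathcal P_2$ presents a menu. $\mathcal P_1$ answers with a sequence $s$ in the menu and a move $f$ of its own, enabled after $s$, subject to two conditions. No $f'$ with $sf'$ in the menu may preempt $f$, and no age may exceed $\lambda$ along $sf$. Play continues from the configuration after $sf$. This position has color $0$ if $\lfloor\gamma\rfloor$ has increased, and all other positions have color $1$. These rules are definable in second-order arithmetic.

Suppose that $\sigma$ guarantees $\lambda$. Given a menu, $\mathcal P_1$ starts from the empty sequence and consults $\sigma$. If some extension in the menu preempts the proposed move, it passes to that extension and consults $\sigma$ again. Otherwise it answers with the current sequence and the proposed move. This process stops because the menu has no infinite branch. The turns build an outcome of $\sigma$ with infinitely many accepted rounds. By (1), all answers are legal and time diverges, so $\mathcal P_1$ wins the real game.

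Suppose now that no strategy guarantees $\lambda$. Condition (1) is Borel in the game of proposals and preemptions. Borel games over arbitrary sets of moves are determined [14, Theorem 20.5]. Hence $\mathcal P_2$ has a strategy $\tau$ under which every play has an unsafe prefix, or is neither divergent nor blameless.

For a safe history $h$ consistent with $\tau$, let $D(h)$ be the set of moves with which $\tau$ preempts some proposal. If $D(h)$ is nonempty, let $\delta_0$ be the infimum of its delays. Choose a countable $D'(h)\subseteq D(h)$ whose delays have the same infimum and which contains the finitely many moves of $D(h)$ with delay $\delta_0$. Every proposal that $\tau$ preempts is then preempted by a member of $D'(h)$. For each member, fix a proposal that triggers it. If $h$ is unsafe or $D(h)$ is empty, put $D'(h)=\emptyset$.

Iterating $D'$ from the current history gives a countable tree of histories consistent with $\tau$. An infinite branch would be a safe and blameless play consistent with $\tau$, so the tree is a menu. If $\mathcal P_1$ gives a legal answer $(s,f)$, then $\tau$ accepts $f$ after $s$. By always presenting these menus, $\mathcal P_2$ ensures that $\mathcal P_1$ gets stuck or builds a safe play consistent with $\tau$. Such a play converges, so $\mathcal P_1$ loses the real game. ∎

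## 7 Lower bounds and completeness

In this section, we simulate a real game by a TG. Each position becomes a delay whose size reflects its color. The sum of these delays expresses the condition of $\mathsf{RG}_2$ through time-divergence. Their limit expresses the condition of $\mathsf{RG}_3$ through window lengths.

Fix an instance of $\mathsf{RG}_k$. Represent the initial position by $0^\omega$, and a position $H$ at step $n\geq1$ by the word

$$0^{\nu}1\;0^n1\;1H(0)\,1H(1)\,1H(2)\cdots$$

For $k=2$, let $\nu=0$ if $H$ has color $0$, and $\nu=n$ otherwise. For $k\in\{1,3\}$, let $\nu$ be the color of $H$. Let the formula $\mathsf{Next}(V,V')$ say that $V$ and $V'$ represent positions at consecutive steps that are related by $\mathsf{Move}$.

Choose $r$ large enough for Lemma 7 to provide labels $\mathsf{Legal}$, testing $\mathsf{Next}(W_1,W_2)$, and $\mathsf{Illegal}$, testing $\neg\mathsf{Next}(W_2,W_1)$. Let $\mathsf{Track}$ be a label that tests membership in $C_{\{2\}}$. We add four labels, which form the *main loop*:

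$$\begin{aligned}\mathsf A&:\ \mathsf{some}(\mathsf A',\mathsf{Legal}), & \mathsf A'&:\ \mathsf{and}\ \{\mathsf{Track},\mathsf B\},\\ \mathsf B&:\ \mathsf{all}(\mathsf B',\mathsf{Illegal}), & \mathsf B'&:\ \mathsf{or}\ \{N_{\{1\}},\mathsf A\}.\end{aligned}$$

Given a play $H_0H_1\dots$ of the real game, let $u_n$ be the code that carries the representation of $H_n$ on track $1$ if $n$ is even, on track $2$ if $n$ is odd, and is zero elsewhere. A play of the register game *carries* $H_0H_1\dots$ if it stays in the main loop and the successive choices of $t$ are $u_1,u_2,\dots$. If the $n$-th representation has $\nu_n$ leading zeros, then

$$2^{-\beta(\nu_n+1)}\leq u_n\leq2^{-\beta\nu_n}\qquad(n\geq1).\tag{5}$$

**Lemma 10.** *(a) A strategy of the real game under which $\mathcal P_1$ is never stuck yields a safe strategy from $(\mathsf A,0)$. Each of its plays that stays in the main loop carries a play consistent with the given strategy.*

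*(b) A safe strategy from $(\mathsf A,0)$ yields a strategy of the real game under which $\mathcal P_1$ is never stuck. Each of its infinite plays is carried by a play consistent with the given strategy. The same holds from any later position of the real game and its code.*

*Proof.* At $(\mathsf A,u_n)$, a number $t$ passes both $\mathsf{Track}$ and $\mathsf{Legal}$ exactly when it is the code of a legal next position.

At $(\mathsf B,u_n)$, suppose first that $t$ is not the code of a legal next position. If $t\notin C_{\{1\}}$, then $N_{\{1\}}$ accepts $t$. Otherwise $\mathsf{Illegal}$ accepts $u_n+t$. Suppose now that $t$ is such a code. Its representation has infinitely many ones, so neither test accepts, and a safe strategy must continue to $(\mathsf A,t)$. Both translations follow by copying the legal choices. ∎

We can now prove the main result.

**Theorem 11.** *The following equivalences hold under many-one reductions.*

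1. *Direct optimality for strongly non-Zeno TGs is equivalent to $\mathsf{RG}_1$.*
2. *Direct optimality for arbitrary TGs is equivalent to $\mathsf{RG}_2$.*
3. *Indirect optimality for arbitrary TGs is equivalent to $\mathsf{RG}_3$.*

*Hardness holds for games with priorities $0$ and $1$ and optimal window size $\sqrt2$. These games have two clocks in items 1 and 2. In item 3, they have three clocks and are strongly non-Zeno.*

*Proof.* The upper bounds are Lemmas 8 and 9. For the lower bounds, add to the register game a slow label $\mathsf I:\ \mathsf{scale}\ \mathsf A$, and build the TG of Section 5.1. Give it an initial location of priority $1$ with two edges. The first has guard $x>0$, resets both clocks and enters $\mathsf{Audit}_0$. The second has guard $x=0$ and goes to $\mathsf I$. Call this game $\mathcal G$.

*The direct optimal window size of $\mathcal G$ is $\sqrt2$.* For $\lambda>\sqrt2$, $\mathcal P_1$ takes the first edge at time $\lambda-\sqrt2$ and wins by Lemma 4(b). For $\lambda<\sqrt2$, the first edge enters an audit, and after the second edge $\mathcal P_2$ can force an audit in the module of $\mathsf I$. Both options lose by Lemma 4(a).

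For $\lambda=\sqrt2$, the first edge gives $w<w^*$ and loses. By Lemma 2, an optimal strategy thus exists if and only if $c(\mathsf I,0)$ is $\sqrt2$-winning. In the register game, $(\mathsf I,0)$ simply leads to $(\mathsf A,0)$.

*Item 1.* Declare all labels slow. Then $\mathcal G$ is strongly non-Zeno, and all infinite runs diverge. By Lemmas 5 and 10, $c(\mathsf I,0)$ is $\sqrt2$-winning if and only if $\mathcal P_1$ can avoid being stuck in the real game.

*Item 2.* Declare the four labels of the main loop fast and all others slow. An infinite run that leaves the main loop diverges, because of the pauses or of an audit. A run that follows a play carrying $H_0H_1\dots$ spends time $\sum_{n\geq1}u_n$ in the main loop. By (5) and the choice of $\nu$, this sum is infinite exactly when color $0$ occurs infinitely often. Lemmas 5 and 10 give the equivalence.

*Item 3.* Declare all labels slow. We first make the register value visible as a duration.

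The loop that alternates $\mathsf{scale}$ and $\mathsf{flip}$ iterates the expanding map $t\mapsto1-\sqrt2t$. It therefore accepts only the fixed point $\sqrt2-1$. Using this test with $\mathsf{some}$ or with subtraction, we can add or subtract this constant. Before each visit to $\mathsf A$ or $\mathsf B$, insert the sequence

$$\text{add }\sqrt2-1;\quad\mathsf{flip};\quad\text{report};\quad\mathsf{flip};\quad\text{subtract }\sqrt2-1 .$$

Here a *report* waits until $x=2$, resets $x$, waits until $y=2$, and resets $y$. Like a pause, it restores the clocks. Since $u_n<1/2$, the sequence can be executed and preserves the register. The report starts with $x=2-\sqrt2-u_n$, so the stay in its first location, which we call its *duration*, is $\sqrt2+u_n$.

By Lemmas 2, 5 and 10 and by (5), $\mathcal P_1$ wins the instance of $\mathsf{RG}_3$ if and only if the following holds for $\lambda=\sqrt2$.

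> $(\dagger_\lambda)$ Some strategy guarantees $\lambda$ in $\mathcal G$ and, on each divergent outcome with infinitely many reports, makes the limit superior of their durations at most $\lambda$.

Moreover, $(\dagger_\lambda)$ fails for $\lambda<\sqrt2$. It holds for $\lambda>\sqrt2$, because no report follows the first initial edge.

We now build a game $\mathcal G'$ in which $\mathcal P_2$ can repeat any window of $\mathcal G$ forever. Add a clock $z$, reset on every edge from priority $0$ to priority $1$, so that it holds the age of the oldest open window. Give every location of priority $1$ a *replay* edge of $\mathcal P_2$, with guard $z\leq2$, that resets $x$ and enters the following loop:

- in priority $0$, wait until $z=3$ and reset $z$;
- in priority $1$, wait until $x=3$ and reset $x$.

If the loop is entered with $z=\zeta$, each of its stays in priority $1$ lasts exactly $\zeta$. Finally, raise the priority of the first location of each report to $1$, without giving it a replay edge. Its neighbors have priority $0$, so it forms a separate stay. The game $\mathcal G'$ has three clocks and is strongly non-Zeno.

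We claim that, for $\lambda<2$, $\mathcal P_1$ can eventually guarantee $\lambda$ in $\mathcal G'$ if and only if $(\dagger_\lambda)$ holds.

Given a strategy as in $(\dagger_\lambda)$, $\mathcal P_1$ follows it until a replay occurs, and then follows the loop. By (1), any replay has $\zeta\leq\lambda$. This strategy eventually guarantees $\lambda$.

Conversely, let $\sigma'$ eventually guarantee $\lambda$ in $\mathcal G'$. Its restriction to histories without replay is a strategy $\sigma$ of $\mathcal G$. The convergent outcomes of $\sigma$ are blameless, and its divergent outcomes satisfy the condition on reports. Suppose that a window of $\mathcal G$ reaches an age above $\lambda$ under $\sigma$. Then $\mathcal P_2$ can replay at an instant at which $z\in(\lambda,2]$, and accept all later proposals. The outcome must diverge, and it then has infinitely many windows of the same length above $\lambda$. This contradicts the choice of $\sigma'$, and proves the claim.

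Hence the indirect optimal window size of $\mathcal G'$ is $\sqrt2$, and it is attained if and only if $\mathcal P_1$ wins the instance of $\mathsf{RG}_3$. ∎

## 8 Comparing winning and optimal play

In this section, we draw the consequences of Theorem 11, first for the decision problems and then for strategies. Table 1 summarizes the former.

| Objective | Games | Is some bound enforceable? [17] | Is the optimum attained? |
|---|---|---|---|
| Direct | strongly non-Zeno, one clock | in EXPTIME | **decidable** |
| Direct | strongly non-Zeno, two or more clocks | in EXPTIME | **equivalent to $\mathsf{RG}_1$** |
| Direct | two or more clocks | in EXPTIME | **equivalent to $\mathsf{RG}_2$** |
| Indirect | three or more clocks | in EXPTIME | **equivalent to $\mathsf{RG}_3$** |

*Table 1. Winning and optimal play in timed window parity games. The results of this paper are in bold. We leave open the direct problem for one-clock games that are not strongly non-Zeno, and the indirect problem for at most two clocks.*

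Every undecidable problem has instances that ZFC does not settle. Here more is true: the answer for a fixed game can be changed by forcing, which leaves all facts of first-order arithmetic untouched.

**Corollary 12.** *From a sentence $\varphi$ of second-order arithmetic, one can compute a strongly non-Zeno two-clock TG that has an optimal strategy for the direct objective if and only if $\varphi$ is true. Consequently:*

1. *None of the three optimality problems of Theorem 11 is definable in second-order arithmetic.*
2. *Some such TG has an optimal strategy if and only if every real is constructible. If ZFC is consistent, it neither proves nor refutes that this strategy exists.*

*Proof.* Apply Theorem 11(1) to the real game whose only possible move goes from $0^\omega$ to $1^\omega$ and is allowed exactly when $\varphi$ holds. This game has no infinite play, so it also reduces truth to $\mathsf{RG}_2$ and $\mathsf{RG}_3$. Item 1 follows from Tarski's theorem on the undefinability of truth.

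The statement that every real is constructible is expressible in second-order arithmetic. It holds in Gödel's constructible universe and fails after adding a Cohen real [11]. The correctness of the reduction was proved in ZFC, which gives item 2. ∎

Finite-memory strategies suffice to enforce some bound [17]. To enforce the best bound, even the projective strategies do not suffice. A strategy is *projective* if its graph, seen as a set of finite tuples of reals and discrete data, is definable in second-order arithmetic with real parameters. All computable strategies and all Borel strategies are projective.

**Corollary 13.** *Some strongly non-Zeno two-clock TG has an optimal strategy for the direct objective, but no projective optimal strategy.*

*Proof.* A *statement* is a prenex formula of second-order arithmetic together with values for its free variables, coded by a word. Consider the following real game, with dummy moves where alternation requires them. $\mathcal P_2$ names a statement, and $\mathcal P_1$ claims either this statement or its prenex negation. The quantifiers of the claim are then instantiated in order, the existential ones by $\mathcal P_1$ and the universal ones by $\mathcal P_2$. At the end, $\mathcal P_2$ is stuck if the quantifier-free part is true, and $\mathcal P_1$ is stuck otherwise.

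These rules are definable. $\mathcal P_1$ wins from a claim if and only if the claim is true, so it wins the game. The TG given by Theorem 11(1) therefore has an optimal strategy.

Let $\sigma$ be any optimal strategy. Let $T$ be the set of statements $\psi$ such that some history consistent with $\sigma$ reaches the configuration $c(\mathsf B,u)$ that codes the position where $\psi$ has just been claimed. By Lemmas 2(a), 5(b) and 10(b), $\mathcal P_1$ wins the real game from each of these positions, so every statement in $T$ is true. By the same lemmas, applied from the initial configuration, $T$ contains each statement or its negation. Hence $T$ is the set of true statements.

If $\sigma$ were projective, then $T$ would be projective too, and would belong to some class $\boldsymbol\Sigma^1_n$. Every projective set of words is a continuous preimage of $T$, so it would belong to the same class. This contradicts the strictness of the projective hierarchy [14, Section 37]. ∎

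## References

1. L. de Alfaro, M. Faella, T. A. Henzinger, R. Majumdar, M. Stoelinga. The element of surprise in timed games. CONCUR 2003.
2. R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
3. É. André. What's decidable about parametric timed automata? *International Journal on Software Tools for Technology Transfer* 21, 2019.
4. E. Asarin, O. Maler. As soon as possible: time optimal control for timed automata. HSCC 1999.
5. P. Bouyer, S. Jaziri, N. Markey. On the value problem in weighted timed games. CONCUR 2015.
6. T. Brihaye, V. Bruyère, J.-F. Raskin. On optimal timed strategies. FORMATS 2005.
7. V. Bruyère, Q. Hautem, M. Randour. Window parity games: an alternative approach toward parity games with time bounds. GandALF 2016.
8. K. Chatterjee, L. Doyen, M. Randour, J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. *Information and Computation* 242, 2015.
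9. O. Finkel. The complexity of infinite computations in models of set theory. *Logical Methods in Computer Science* 5(4), 2009.
10. Q. Guilmant, J. Ouaknine, I. Vialard, A. Wuttke. (Un)decidability of two-clock weighted timed games. arXiv:2507.10550.
11. T. Jech. *Set Theory*, third edition. Springer, 2003.
12. A. Jeż, A. Okhotin. Conjunctive grammars over a unary alphabet: undecidability and unbounded growth. *Theory of Computing Systems* 46, 2010.
13. M. Jurdziński, A. Trivedi. Reachability-time games on timed automata. ICALP 2007.
14. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
15. Ph. G. Kolaitis. Game quantification. In *Model-Theoretic Logics*, Springer, 1985.
16. J. C. A. Main, M. Randour, J. Sproston. Time flies when looking out of the window: timed games with window parity objectives. CONCUR 2021. arXiv:2105.06686.
17. J. C. A. Main, M. Randour, J. Sproston. Timed games with bounded window parity objectives. arXiv:2205.04197, 2022.
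18. J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. HSCC 2000.
19. Y. N. Moschovakis. *Elementary Induction on Abstract Structures*. North-Holland, 1974.
20. A. Weinert, M. Zimmermann. Easy to win, hard to master: optimal strategies in parity games with costs. *Logical Methods in Computer Science* 13(3), 2017.
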